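\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Fixed and Increasing Domain Asymptotics for Roughness and Scale\\
under Unobserved Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kotharkar and Stein proved bivariate central limit theorems for moment
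estimators of the scale $\phi_1$ and roughness $\phi_2$ of a planar power-law
Gaussian field observed at $N$ grid sites. We remove the assumption that the
sites are known. Each site is moved by an unobserved bounded error. The errors
are independent, have a common unknown law, and may be as large as any fixed
multiple of the grid spacing. For $0<\phi_2<1$ we construct explicit estimators
that are jointly asymptotically normal at the same rates as on the exact grid,
under both increasing-domain and fixed-domain asymptotics, and we estimate their
covariance consistently. The fixed-domain result covers the Mat\'ern model.
The construction rests on an exact identity for increments raised to the power
$2/\phi_2$. For smoother fields the root-$N$ rate is lost, even when the error
law is known. The loss begins at $\phi_2=1$, and for $\phi_2>1$ the fixed-domain
minimax rate for the roughness is $N^{-1/(1+\phi_2)}$.
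\end{abstract}

\section{Introduction}\label{sec:intro}

A power-law Gaussian field $X$ on $\R^2$ has two parameters, a scale
$\phi_1>0$ and a roughness $\phi_2>0$. We write $H=\phi_2$ in formulas.
The field is an intrinsic random function \citep{Matheron} with generalized
covariance $K(h)=\phi_1\Gamma(-H)|h|^{2H}$, which takes a logarithmic form at
integer $H$. Equivalently, if a finitely supported signed measure $\mu$
annihilates the polynomials of degree at most $\lfloor H\rfloor$, then
$\mu(X)=\int X\,\dd\mu$ is centered Gaussian and
\begin{equation}\label{eq:model}
 \Var\mu(X)=\int_{\R^2}|\wh\mu(\omega)|^2f(\omega)\,\dd\omega,\qquad
 f(\omega)=\phi_1\,\pi^{-1}4^H\Gamma(1+H)\,|\omega|^{-2-2H}.
\end{equation}
We call any continuous field with this property a \emph{version} of the model.

Let $\Lambda_n=\{0,\dots,n-1\}^2$ and $N=n^2$. \citet[Theorems 4.4 and 6.6]{KS}
show that estimators of $(\phi_1,\phi_2)$ built from two quadratic variations of
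$(X(t))_{t\in\Lambda_n}$ are jointly asymptotically normal at rate $N^{-1/2}$.
This is the increasing-domain (ID) setting. Self-similarity carries their result
to the fixed-domain (FD) sample $(X(t/n))_{t\in\Lambda_n}$, where the rate for
the scale becomes $N^{-1/2}\log N$. \citet{SW} and \citet{Castruccio} have since
developed the efficient likelihood theory, the latter also for irregular designs.
These limit theorems use the exact positions of the observations.

\paragraph{Jittered sampling.}
Suppose instead that only the intended position $t\in\Lambda_n$ is recorded, and
that the data are
\begin{equation}\label{eq:data}
 Y_t=X(t+\eps_t)\quad\text{(ID)},\qquad\qquad
 Y_t=X\bigl((t+\eps_t)/n\bigr)\quad\text{(FD)}.
\end{equation}
The displacements $\eps_t$ are unobserved, independent of $X$, and i.i.d.\ with
an unknown law $\nu$. All we assume is that $\nu$ belongs to the set
$\mathcal J_\delta$ of laws supported in $\{|x|\le\delta\}$, for a given
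$\delta>0$. The law need not be centered or symmetric, and need not have a
density. The radius $\delta$ is arbitrary, so neighboring sites may change places.

Jitter changes the mean of a quadratic variation by an amount that depends on
the whole law $\nu$. Passing to long lags reduces this bias but sacrifices the
rate. We use a different power. For $H<1$, the moment of order $2/H$ of an
increment is proportional to the \emph{squared} distance between its endpoints,
and jitter adds the same constant to every mean squared distance. The
infinite-dimensional nuisance $\nu$ is thereby reduced to one number.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Joint limit theory with unknown sites.}
 For $0<\phi_2<1$ and every $\nu\in\mathcal J_\delta$ we obtain a nondegenerate
 bivariate normal limit at the rates of the exact grid, together with a
 consistent covariance estimate (Theorems~\ref{thm:ID} and~\ref{thm:FD}).
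 The exact grid is the case $\eps_t=0$. For $\phi_2\ge1/2$ the power variations
 have long memory of a form that depends on $\nu$, and the main work is to show
 that a data-driven weighting removes it.
\item \textbf{Locally power-law models.}
 The FD limit is unchanged for Mat\'ern fields of smoothness below one, and for
 other stationary fields with a matching spectral tail
 (Theorem~\ref{thm:Matern}).
\item \textbf{Smoother processes.}
 At $\phi_2=1$ no estimator is root-$N$ consistent locally uniformly in the
 parameters. For $\phi_2>1$ the FD minimax rates are $N^{-1/(1+\phi_2)}$ for
 roughness and $N^{-1/(1+\phi_2)}\log N$ for scale
 (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}
Section~7.5 of \citet{KS} states that their FD limit survives displacements of
order $1/n$ when $\phi_2>1$. That statement needs correcting: under
\eqref{eq:data} their roughness estimator then tends to zero
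(Remark~\ref{rem:KS}). Root-$N$ inference survives such jitter for rough fields,
and not for smooth ones.

\section{Related Work}\label{sec:related}

\paragraph{Known sites.}
Increment-based estimation of roughness on grids was studied by \citet{IL},
\citet{CW} and \citet{ZS}. \citet{Loh} and \citet{LSW} treat irregular designs.
The work closest to ours is \citet{KS}, from which we take the passage from ID to
FD by self-similarity. \citet{SW} prove local asymptotic normality and the joint
limit of the maximum likelihood estimator on grids. \citet{Castruccio} proves
efficiency for a broad class of models and designs. Jittered grids appear there
as designs whose coordinates are known.

\paragraph{Unobserved location errors.}
The effect of timing errors on a spectrum is classical \citep{Akaike}, and
\citet{TR} estimate second-order properties from jittered series. \citet{CK} and
\citet{CP} study spatial inference under a model for the location error. We know
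of no earlier root-$N$ limit theorem for roughness and scale under an unspecified
error law, and of no earlier minimax rates under jitter.

\paragraph{Additive noise.}
For a differentiable field, jitter resembles additive noise whose size is
proportional to the local gradient. The rate in Section~\ref{sec:smooth} is the
one suggested by the additive-noise theory of \citet{GH}, and our preliminary
estimator follows their use of energy ratios at a selected scale. Iterated bias
correction appears in that setting in \citet{Szymanski}. Here the noise is
non-Gaussian and depends on the field, so separate proofs are needed.

\paragraph{Power variations and long memory.}
The special role of the exponent $1/H$ for fractional Brownian motion is well
known; see, for example, \citet{Rogers}. Noncentral limits for nonlinear
functionals of Gaussian fields and of their increments are due to \citet{DM} and
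\citet{GL}. Our weighting is a generalized method of moments \citep{Hansen}. It
works for the same reason that a cointegrating vector can be estimated unusually
accurately \citep{Stock}. The proofs use a finite-range decomposition of the
covariance of the kind given by \citet{HS}.

\section{Methodology: Power Variations and Moment Estimators}\label{sec:method}

\paragraph{Notation.}
The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$
or on the running variables. We put $\cD=[-1,2]^2$, which contains all FD sites
once $n\ge\delta$. An upper bound $H_+$ for $H$ is given. If a logarithm or an
inverse below is undefined, the estimator is assigned a fixed value. The proofs
show that this has probability tending to zero.

\paragraph{Decomposition into scales.}
Fix a nonzero radial $\rho\in C^\infty(\R^2)$ with $\rho\ge0$ and support in
$\{|x|\le1/2\}$, and let $\kappa=\rho*\rho$. For $u\le1$ put
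$\rho_{y,u}(x)=u^{-1}\rho((x-y)/u)$. For $u>1$ use the same function minus its
Taylor polynomial of degree $\lfloor H\rfloor$ at $x=0$. With $W$ a white noise
on $\R^2\times(0,\infty)$ of intensity $\dd y\,\dd u/u$, set
\begin{equation}\label{eq:ref}
 X(x)=\int w(u)^{1/2}\rho_{y,u}(x)\,W(\dd y,\dd u),\qquad
 w(u)=\phi_1c(H)u^{2H}.
\end{equation}
On the measures $\mu$ in \eqref{eq:model}, scale $u$ contributes the covariance
$w(u)\kappa(\cdot/u)\,\dd u/u$. The spectral density is therefore
$(2\pi)^{-2}\int w(u)u^2\wh\kappa(u\omega)\,\dd u/u$, which equals $f$ for a
suitable smooth positive function $c(H)$. We call \eqref{eq:ref} the
\emph{reference version}. For $H<1$ all versions have the same law of increments,
so nothing is lost by using it. For an interval $I$, let $X^I$ be the part of
\eqref{eq:ref} with $u\in I$.

\subsection{An exact moment identity}

Let $0<H\le H_+<1$. Write $A=2\phi_1|\Gamma(-H)|$, so that an increment of $X$
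over the vector $r$ has standard deviation $\sigma(r)=A^{1/2}|r|^H$. Let $m(a)$
be the absolute moment of order $2/a$ of a standard normal variable.

\begin{lemma}[Moments under jitter]\label{lem:identity}
In the ID design, let $h\in\Z^2\setminus\{0\}$, $r=h+\eps_h-\eps_0$ and
$v=\E|\eps_h-\eps_0|^2$. For $a>0$,
\[
 \E|Y_{t+h}-Y_t|^{2/a}/m(a)=A^{1/a}\,\E|r|^{2H/a}.
\]
At $a=H$ the right side equals $A^{1/H}(|h|^2+v)$.
\end{lemma}

\begin{proof}
Given the displacements, $Y_h-Y_0$ is $\mathcal N(0,\sigma(r)^2)$. The last claim
holds because $\eps_h-\eps_0$ has mean zero.
\end{proof}

Put $J_+=\lfloor1/(2-2H_+)\rfloor$. For an integer $R>4\delta$, let
$h_1,\dots,h_p$ enumerate the lags
\[
 R\,2^i(1,k),\qquad 0\le i\le J_++2,\quad 0\le k\le2J_+,
\]
and write $r_i=h_i+\eps_{h_i}-\eps_0$.

\begin{lemma}[Choice of lags]\label{lem:lags}
If $R$ is large enough, depending only on $\delta$ and $H_+$, then for all
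$H\in(0,H_+]$ and $\nu\in\mathcal J_\delta$ the following vectors in $\R^p$ are
linearly independent:
\[
 (1)_i,\quad(|h_i|^2)_i,\quad\bigl(\E|r_i|^2\log|r_i|\bigr)_i,\quad
 \bigl(\E|r_i|^{2-2jH}r_i^\alpha\bigr)_i\quad(1\le j\le J_+,\ |\alpha|=2j).
\]
\end{lemma}

\begin{proof}
First take $R=1$ and no jitter. Along the ray $2^i(1,k)$, a linear combination
of these vectors is a combination of the $J_++3$ sequences $1$, $4^i$, $i4^i$ and
$4^{(1+j(1-H))i}$. These are independent on $J_++3$ consecutive integers. If the
combination vanishes, its first three coefficients are thus zero, and for each
$j$ a homogeneous polynomial of degree $2j$ vanishes in $2J_++1$ directions.
That polynomial is zero. By compactness, the least singular value of the system
is bounded below for $H\in[0,H_+]$.

In general, replacing $h_i,r_i$ by $h_i/R,r_i/R$ is an invertible linear change
of the listed vectors, since $\E|r_i|^2=|h_i|^2+v$. The resulting system is
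within $O(\delta/R)$ of the one just treated.
\end{proof}

We fix such an $R$ from now on.

\subsection{A preliminary estimator}

In this subsection $H_+$ is any positive number. Take a nonzero real
$\psi_0\in C_c^\infty(\R^2)$ and an integer $m_0>H_++1$. Let $\psi$ be the
$m_0$th difference of $\psi_0$ with step $(1,0)$. For an integer $L$ put
$\psi_L(x)=L^{-2}\psi(x/L)$, $x\in\Z^2$. This filter annihilates polynomials of
degree less than $m_0$.

Fix $\eta\in(0,1/2)$ and an integer $q\ge1/\eta$. Let $\Lambda'$ be a square of
side $n-O(L)$ on which the filters of scales $L'=L,2L,\dots,2^{2q+1}L$ can all be
applied, and define
\[
 Q_{L'}=\frac1{|\Lambda'|}\sum_{t\in\Lambda'}
        \Bigl(\sum_x\psi_{L'}(x)Y_{t+x}\Bigr)^2 .
\]
We remove the bias by extrapolation across scales. Write
\[
 P_a(z)=\prod_{i=1}^q(z-4^{a-i})(z-4^{-i})=\sum_k p_k(a)z^k,\qquad
 Q^a_{L'}=\sum_kp_k(a)\,Q_{2^kL'},
\]
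and iterate
\[
 a_0=\tfrac12\log_2\frac{4Q_{4L}-Q_{2L}}{4Q_{2L}-Q_L},\qquad
 a_{k+1}=\tfrac12\log_2\frac{Q^{a_k}_{2L}}{Q^{a_k}_L}.
\]
Let $\alpha(H)=\phi_1^{-1}\int|\wh\psi|^2f$, a smooth positive function of $H$.
The preliminary estimators are
\[
 \wt H=a_{q+1},\qquad
 \wt\vartheta=\log\frac{Q_L^{\wt H}}{P_{\wt H}(4^{\wt H})\,\alpha(\wt H)} .
\]
The second one estimates $\vartheta=\log\phi_1+2H\log(Ld_n)$, where the mesh
$d_n$ is $1$ in ID and $1/n$ in FD.

\begin{proposition}[Preliminary estimator]\label{prop:pilot}
Let $0<H\le H_+$ and $n^\eta\le L\le n^{1-\eta}$. Suppose that
$\|Y_t-\E(Y_t\mid X)\|_{L^4}\le\varsigma_nd_n^H$ for all $t$, and that
\[
 \varrho_n:=\frac Ln\bigl(1+\varsigma_n^2L^{-2-2H}\bigr)\to0 .
\]
\begin{itemize}
\item[(a)] $(\wt\vartheta-\vartheta,\wt H-H)=O_p(\varrho_n)$. This is uniform
 over such versions, over $\nu\in\mathcal J_\delta$, and over compact sets of
 parameters.
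\item[(b)] If $\varsigma_n^2L^{-2-2H}\to0$, then
 $(n/L)(\wt\vartheta-\vartheta,\wt H-H)$ has a nondegenerate centered normal
 limit that does not depend on $\nu$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:pilot}.
\end{proof}

\subsection{The root-$N$ estimator}\label{sec:estimator}

Return to $H\le H_+<1$, where $\varsigma_n$ can be taken constant. With
$\eta=(1-H_+)/2$ and $L=\lceil n^\eta\rceil$, Proposition~\ref{prop:pilot} gives
\begin{equation}\label{eq:pilotrate}
 \wt H-H=O_p(n^{\eta-1}).
\end{equation}
Let $M=\lceil\log\log n\rceil$ and $\ell=\lfloor(n-\max_i|h_i|)/M\rfloor$. Divide
$\Lambda_{M\ell}$ into $M^2$ squares $B$ of side $\ell$. Define
\[
 U_t(a)=\bigl(|Y_{t+h_i}-Y_t|^{2/a}/m(a)\bigr)_{i\le p},
\]
and let $\bar U_B(a)$ and $\bar U(a)$ be its averages over $B$ and over
$\Lambda_{M\ell}$. To make the procedure scale equivariant, let $\wh s^{\,2}$ be
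the first coordinate of $\bar U(1)$, and put
$\bar U^\circ_B(a)=\wh s^{\,-2/a}\bar U_B(a)$ and
$\bar U^\circ(a)=\wh s^{\,-2/a}\bar U(a)$. Form the $p\times3$ design matrix and
the between-block covariance
\[
 \wh D=\bigl[\,(1)_i,\ (|h_i|^2)_i,\ \partial_a\bar U^\circ(\wt H)\,\bigr],\qquad
 \wh\Sigma=\frac{\ell^2}{M^2}\sum_B
  \bigl(\bar U_B^\circ(\wt H)-\bar U^\circ(\wt H)\bigr)
  \bigl(\bar U_B^\circ(\wt H)-\bar U^\circ(\wt H)\bigr)^{\!\top}.
\]
A single generalized least squares step gives the estimators:
\begin{equation}\label{eq:est}
\begin{gathered}
 \wh\beta=(\wh D^\top\wh\Sigma^{-1}\wh D)^{-1}
          \wh D^\top\wh\Sigma^{-1}\bar U^\circ(\wt H),\\
 \wh\phi_2=\wt H-\wh\beta_3,\qquad
 \wh\phi_1=\frac{\wh s^{\,2}\,\wh\beta_2^{\,\wh\phi_2}}{2|\Gamma(-\wh\phi_2)|},
 \qquad \wh v=\wh\beta_1/\wh\beta_2 .
\end{gathered}
\end{equation}
Let $\wh G$ be the Jacobian of $\wh\beta\mapsto(\log\wh\phi_1,\wh\phi_2)$ with
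$\wh s$ and $\wt H$ held fixed, and put
$\wh\Omega=\wh G(\wh D^\top\wh\Sigma^{-1}\wh D)^{-1}\wh G^\top$.

\section{Central limit theorems under increasing-domain asymptotics}
\label{sec:ID}

\subsection{Block sums at the true exponent}

Write $U_t=U_t(H)$, $\gamma=2-2H$ and $J=\lfloor1/\gamma\rfloor\le J_+$.
Increments at distance $|t|$ have correlation $O(|t|^{-\gamma})$. The Hermite
component of $U_t$ of order $2j$ therefore has covariance $O(|t|^{-2j\gamma})$,
a bound that is not summable over $\Z^2$ when $j\le J$. The leading term of this
component in $z^\top U_t$ is governed by the symmetric tensor
\[
 T_j(z)=\sum_{i=1}^pz_i\,\E\bigl[\sigma(r_i)^{2/H-2j}\,r_i^{\otimes2j}\bigr].
\]
Let $E_0=\R^p$ and $E_j=\{z\in E_{j-1}:T_j(z)=0\}$. Let the columns of $V_0$ be a
basis of $E_J$. For $1\le j\le J$, let the columns of $V_j$ be a basis of a
complement of $E_j$ in $E_{j-1}$. Put
$b_j^2=\sum_{1\le|t|\le\ell}|t|^{-2j\gamma}$, so that $b_j^2\gtrsim\log n$, and
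define
\[
 S_B=\frac1\ell\sum_{t\in B}(U_t-\E U_t),\qquad Z_B=V_0^\top S_B,\qquad
 F_B=\bigl(b_j^{-1}V_j^\top S_B\bigr)_{1\le j\le J}.
\]
Thus $Z_B$ is the short-memory part of $S_B$, and $F_B$ is the rescaled
long-memory part, which is absent for $H<1/2$. These coordinates depend on $\nu$
and are used only in the analysis. Denote the means over the $M^2$ blocks by
$\bar Z,\bar F$ and the sample covariances by $C_{ZZ},C_{ZF},C_{FF}$.

\begin{proposition}[Separation of short and long memory]\label{prop:blocks}
There is a positive definite matrix $\Sigma_0$ such that the following hold.
\begin{itemize}
\item[(i)] $M\bar Z=\zeta_n+o_p(1)$, where
 $\zeta_n\Rightarrow\mathcal N(0,\Sigma_0)$ and $\zeta_n$ depends only on the
 displacements and on the scales $u\le\log n$.
\item[(ii)] $C_{ZZ}\xrightarrow{p}\Sigma_0$ and $C_{ZF}=O_p(1/M)$.
\item[(iii)] $\bar F=o_p(1)$, and both $C_{FF}$ and $C_{FF}^{-1}$ are $O_p(1)$.
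\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

\subsection{Joint limit of the estimators}

\begin{theorem}[Joint CLT under unobserved jitter]\label{thm:ID}
Let $\phi_1>0$, $0<\phi_2\le H_+<1$ and $\nu\in\mathcal J_\delta$. In the ID
design, the estimators \eqref{eq:est} satisfy
\[
 \sqrt N\begin{pmatrix}\log\wh\phi_1-\log\phi_1\\ \wh\phi_2-\phi_2\end{pmatrix}
 \Rightarrow\mathcal N(0,\Omega),
\]
where $\Omega=\Omega(\phi_2,\nu)$ is positive definite. Moreover
$\wh\Omega\xrightarrow{p}\Omega$ and $\wh v-v=O_p(N^{-1/2})$.
\end{theorem}

\begin{proof}
Multiplying the data by a constant multiplies $\wh\phi_1$ by its square and
leaves $\wh\phi_2$, $\wh v$ and $\wh\Omega$ unchanged. We may thus assume
$\E(Y_{h_1}-Y_0)^2=1$.

\emph{Step 1: the effect of $\wt H$.}
For $k=0,1,2$, each coordinate of $\partial_a^kU_t(a)$ is a square integrable
function of one increment. Given the displacements, two such functions have
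correlation at most that of the increments in absolute value
(Theorem~\ref{thm:wick}). Their conditional means are independent when the sites
are far apart. Hence $\Var\partial_a^k\bar U_B(a)\lesssim\ell^{-\gamma}$, locally
uniformly in $a>0$. In particular $\wh s\xrightarrow{p}1$. The one-dimensional
Sobolev inequality gives, for $k=0,1$ and $a$ near $H$,
\[
 \max_B\sup_a\bigl|\partial_a^k\{\bar U_B(a)-\E U_0(a)\}\bigr|
 =O_p(M\ell^{-\gamma/2}).
\]
Since $\gamma/2\ge2\eta$, this and \eqref{eq:pilotrate} yield
\begin{equation}\label{eq:blockpilot}
 \max_B\bigl|\ell\{\bar U_B(\wt H)-\bar U(\wt H)\}-(S_B-\bar S)\bigr|
 =O_p(n^{-\eta/2}),
\end{equation}
where $\bar S$ is the mean of the $S_B$. It also follows that
$\wh D\xrightarrow{p}D=[(1)_i,(|h_i|^2)_i,\partial_a\E U_0(H)]$.

By Lemma~\ref{lem:identity}, the last column of $D$ is a nonzero multiple of
$(\E|r_i|^2\log|r_i|)_i$ plus a combination of the first two. The space
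$E_J^\perp$ is spanned by the last family in Lemma~\ref{lem:lags} with $j\le J$.
That lemma shows that $D_0=V_0^\top D$ has rank three.

\emph{Step 2: linearization.}
Put $\beta_2=(A/\wh s^{\,2})^{1/H}$, $\beta_1=v\beta_2$ and $\beta_3=\wt H-H$.
The second derivative of $\bar U^\circ$ is $O_p(1)$ uniformly near $H$, and
$\beta_3^2=o_p(1/n)$. Taylor's formula and Lemma~\ref{lem:identity} give
\begin{equation}\label{eq:linear}
 M\ell\,\{\bar U^\circ(\wt H)-\wh D\beta\}=\wh s^{\,-2/H}M\bar S+o_p(1).
\end{equation}

\emph{Step 3: the weighting.}
Generalized least squares is invariant under invertible linear maps of $\R^p$.
Apply the map that sends $S_B$ to $(Z_B,F_B)$; its norm is bounded. The design
matrix then has $Z$-rows $D_0+o_p(1)$ and $F$-rows $O_p((\log n)^{-1/2})$. By
\eqref{eq:blockpilot}, up to a scalar factor tending to one, $\wh\Sigma$ becomes
the sample covariance of $(Z_B,F_B)$ plus $o_p(1/M)$. By
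Proposition~\ref{prop:blocks} its inverse has the form
\[
 \begin{pmatrix}\Sigma_0^{-1}+o_p(1)&O_p(1/M)\\O_p(1/M)&O_p(1)\end{pmatrix}.
\]
Thus $\wh D^\top\wh\Sigma^{-1}\wh D\xrightarrow{p}
\mathcal I:=D_0^\top\Sigma_0^{-1}D_0$, which is positive definite, and
\eqref{eq:linear} gives
\[
 M\ell(\wh\beta-\beta)=\mathcal I^{-1}D_0^\top\Sigma_0^{-1}M\bar Z
   +O_p(|\bar F|)+O_p\bigl(M(\log n)^{-1/2}\bigr)+o_p(1).
\]
As $M\ell/\sqrt N\to1$, we obtain
\begin{equation}\label{eq:expansion}
 \sqrt N(\wh\beta-\beta)=\mathcal I^{-1}D_0^\top\Sigma_0^{-1}\zeta_n+o_p(1)
 \Rightarrow\mathcal N(0,\mathcal I^{-1}).
\end{equation}
Substituting $\beta$ for $\wh\beta$ in the second line of \eqref{eq:est} returns
exactly $(\phi_2,\phi_1,v)$. The Jacobian $\wh G$ converges in probability to a
constant matrix $G$ of rank two. The delta method completes the proof, with
$\Omega=G\mathcal I^{-1}G^\top$.
\end{proof}

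\begin{remark}[Recovering the exact-grid limit]
We have $v=0$ exactly when $\nu$ is a point mass. Use the estimator of \citet{KS}
if $\wh v\le N^{-1/4}$, and \eqref{eq:est} otherwise. For each fixed $\nu$ the
appropriate choice is made with probability tending to one. The combined
estimator has their limit on an exact grid, and the limit in
Theorem~\ref{thm:ID} for every nondegenerate $\nu$.
\end{remark}

\section{From increasing to fixed domain}\label{sec:FD}

In the FD design, apply Section~\ref{sec:estimator} to the data and multiply the
scale estimate by $N^{\wh\phi_2}$. Call the result $\wh\phi_1^{\rm FD}$.

\begin{theorem}[FD joint CLT]\label{thm:FD}
Let $\phi_1>0$, $0<\phi_2\le H_+<1$ and $\nu\in\mathcal J_\delta$. In the FD design,
\begin{equation}\label{eq:FD}
 \sqrt N\begin{pmatrix}1&-\log N\\0&1\end{pmatrix}
 \begin{pmatrix}\log\wh\phi_1^{\rm FD}-\log\phi_1\\ \wh\phi_2-\phi_2\end{pmatrix}
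 \Rightarrow\mathcal N(0,\Omega),\qquad\wh\Omega\xrightarrow{p}\Omega .
\end{equation}
\end{theorem}

\begin{proof}
The field $X(\cdot/n)$ has parameters $(\phi_1N^{-\phi_2},\phi_2)$. By scale
equivariance, the left side of \eqref{eq:FD} and $\wh\Omega$ have the same joint
law as their counterparts in Theorem~\ref{thm:ID}.
\end{proof}

\begin{theorem}[Mat\'ern and related models]\label{thm:Matern}
Let $0<\phi_2\le H_+<1$ and $\nu\in\mathcal J_\delta$. Let $X$ be a stationary
Gaussian field whose spectral density $g$ satisfies
\[
 g(\omega)\asymp(1+|\omega|)^{-2-2H},\qquad
 \int_{|\omega|>1}(g/f-1)^2\,\dd\omega<\infty .
\]
Then \eqref{eq:FD} holds with the same $\Omega$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:Matern}.
\end{proof}

A Mat\'ern density of smoothness $H$ satisfies $g/f=1+O(|\omega|^{-2})$ at
infinity for the matching $\phi_1$, so it is covered.

\section{Extension to smoother processes}\label{sec:smooth}

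For $H\ge1$ the law of the jittered data involves the linear part of $X$, which
\eqref{eq:model} leaves unspecified. For the upper bound we therefore assume a
moment bound on the gradient. We work in the FD design and put
\[
 r_N(H)=N^{-1/2}\quad(H\le1),\qquad r_N(H)=N^{-1/(1+H)}\quad(H>1).
\]

\begin{theorem}[Attainable rates]\label{thm:upper}
Let $1<H_-\le H_+$. There are estimators $\wt\phi_1,\wt\phi_2$, depending only on
$H_-$ and $H_+$, such that
\[
 \wt\phi_2-\phi_2=O_p\bigl(r_N(\phi_2)\bigr),\qquad
 \log\wt\phi_1-\log\phi_1=O_p\bigl(r_N(\phi_2)\log N\bigr).
\]
The bounds are uniform over $\phi_2\in[H_-,H_+]$, compact sets of $\phi_1$,
$\nu\in\mathcal J_\delta$, and $C^1$ versions for which
$\sup_{x\in\cD}\E|\nabla X(x)|^4$ is at most a given constant.
\end{theorem}

\begin{proof}
The gradient bound allows $\varsigma_n\asymp n^{H-1}$. Put $e(H)=(H-1)/(H+1)$ and
$\eta=\frac12\min\{e(H_-),1-e(H_+)\}$. Then $\varrho_n\asymp L/n$ whenever
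$L\gtrsim n^{e(H)}$.

First apply Proposition~\ref{prop:pilot} with $L=\lceil n^{e(H_+)}\rceil$. This
gives an estimate $H_1$ with error $o_p(1/\log n)$. Apply it again with
$L=2^{\lceil e(H_1)\log_2n\rceil}$. With probability tending to one, this $L$ is
one of three deterministic values of order $n^{e(H)}$. For each of them
$\varrho_n\asymp r_N(H)$. Take $\wt\phi_2=\wt H$ and
$\log\wt\phi_1=\wt\vartheta-2\wt H\log(L/n)$.
\end{proof}

If $L$ is deterministic and $L/n^{e(H)}$ tends to infinity slowly,
Proposition~\ref{prop:pilot}(b) also gives a joint normal limit. Its rate is
within an arbitrarily slowly growing factor of $r_N$.

The reference versions satisfy the gradient bound when $H>1$. The next theorem
therefore shows that the rates in Theorem~\ref{thm:upper} are minimax as soon as
that bound is large enough to include them.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\nu\in\mathcal J_{1/4}$ be known. Suppose that it has independent
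coordinates, and that the first has a density whose square root is Lipschitz on
$\R$. Let $\mathbb P_{n,\phi}$ be the law of the FD data under the reference
version. For every $\phi=(\phi_1,\phi_2)$ there are $\phi'=\phi'(n)\to\phi$ such that
\[
 \phi_2'-\phi_2\asymp r_N(\phi_2),\qquad
 \log(\phi_1'/\phi_1)\asymp r_N(\phi_2)\log N,\qquad
 \limsup_n\TV(\mathbb P_{n,\phi},\mathbb P_{n,\phi'})<1 .
\]
Hence any estimator of either parameter has, at $\phi$ or at $\phi'$, an error of
at least the displayed order with probability bounded away from zero.

If $\phi_2=1$, there are also $\phi'\to\phi$ with
$\sqrt N(\phi_2'-\phi_2)\to\infty$ and
$\TV(\mathbb P_{n,\phi},\mathbb P_{n,\phi'})\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Fixed-lag quadratic variations]\label{rem:KS}
Let $H>1$ and $\Cov(\eps_0)\ne0$, and take the reference version. The stencils
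$(c_a)$ of \citet{KS} annihilate affine functions. Since $X$ is $C^1$, for steps
$j=1,2$ and uniformly in $t$,
\[
 n\sum_ac_aY_{t+ja}=\nabla X(t/n)\cdot\sum_ac_a\eps_{t+ja}+o(1).
\]
By the law of large numbers given $X$, both of their quadratic variations,
multiplied by $n^2$, converge in probability to
$(\sum_ac_a^2)\int_{[0,1]^2}\nabla X^\top\Cov(\eps_0)\nabla X$. This limit is
almost surely positive. The ratio of the two variations thus tends to one, and
their roughness estimate tends to zero. Their argument bounds $\sqrt N$ times the
change in a quadratic variation, whereas the FD limit requires a bound at the
scale $\sqrt N\,n^{2\phi_2}$. Their results for the exact grid are not affected.
\end{remark}

\section{Discussion}\label{sec:discussion}

For fields with $\phi_2<1$, unobserved displacements comparable to the grid
spacing leave the rates of joint inference unchanged, and their law need not be
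modeled. For differentiable fields the displacements are amplified by the
gradient and hide the finest scales, which forces the slower rate
$N^{-1/(1+\phi_2)}$.

The results have limits. Theorems~\ref{thm:ID}, \ref{thm:FD} and~\ref{thm:Matern}
hold for each fixed $(\phi,\nu)$, and we do not claim that $\Omega$ is a
semiparametric efficiency bound. The lags and the number of blocks were chosen
for the proofs, and we have not studied finite-sample performance.
Lemma~\ref{lem:identity} uses the i.i.d.\ structure of the displacements, so
arbitrary deterministic displacements are not covered. The exact rate at
$\phi_2=1$ is left open.

\appendix

\section{Statements of external theorems}\label{app:external}

\begin{theorem}[Wick powers; \citealp{Janson}]\label{thm:wick}
For a centered Gaussian variable $\xi$ of variance $s^2$, put
${:}\xi^k{:}=s^k\mathrm{He}_k(\xi/s)$. If $\xi,\xi'$ are centered and jointly
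Gaussian, then
$\E({:}\xi^k{:}\;{:}\xi'^{\,l}{:})=1_{k=l}\,k!\,(\E\xi\xi')^k$. If they are
independent, then $\E({:}(\xi+\xi')^k{:}\mid\xi)={:}\xi^k{:}$. Every $F$ in the
$k$th Wiener chaos satisfies $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$.
\end{theorem}

\begin{theorem}[Gaussian measures; \citealp{Bogachev}]\label{thm:gauss}
(a) (Feldman--H\'ajek.) Two centered Gaussian processes have equivalent laws if
their finite-dimensional covariance matrices $C_0,C_1$ satisfy
$C_0\lesssim C_1\lesssim C_0$ and
$\|C_0^{-1/2}C_1C_0^{-1/2}-I\|_F\lesssim1$, uniformly over finite sets of
linearly independent coordinates.

(b) A centered Gaussian measure on a separable Banach space gives positive mass
to every ball centered at an element of its reproducing kernel Hilbert space.
\end{theorem}

\begin{theorem}[Distances between laws; \citealp{Tsybakov}]\label{thm:dist}
Let $\mathsf h^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. Then $\TV\le\mathsf h$
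and $\TV^2\le\mathrm{KL}/2$. The function $\mathsf h^2$ is jointly convex and is
subadditive over products. The two error probabilities of any test of $P$
against $Q$ sum to at least $1-\TV(P,Q)$.
\end{theorem}

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}

Replacing $X$ by $d_n^{-H}X(d_n\cdot)$, we may take $d_n=1$. Write $Y=\bar X+e$
with $\bar X_t=\E(Y_t\mid X)=\int X(t+z)\,\nu(\dd z)$. Given $X$, the $e_t$ are
independent and centered. We analyze $Q_L$; the other scales are treated in the
same way. We have $Q_L=Y^\top\mathsf BY$ with
$\mathsf B=|\Lambda'|^{-1}\mathsf F^\top\mathsf F$, where $\mathsf F$ is the
filter matrix, and
$|\mathsf B_{xy}|\lesssim N^{-1}L^{-2}1\{|x-y|\lesssim L\}$.

\emph{Signal.}
The field $\mathsf F\bar X$ is stationary Gaussian. Its spectral density on
$[-\pi,\pi]^2$ is
\[
 |\wh\psi_L(\lambda)|^2\bigl\{f(\lambda)|\wh\nu(\lambda)|^2+f_{\rm al}(\lambda)\bigr\},
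 \qquad f_{\rm al}(\lambda)=\sum_{k\ne0}(f|\wh\nu|^2)(\lambda+2\pi k).
\]
Both $|\wh\nu|^2$ and $f_{\rm al}$ are even, and their derivatives of each order
are bounded uniformly over $\mathcal J_\delta$. Poisson summation gives, for
every $k$,
\[
 \wh\psi_L(\lambda)=\wh\psi(L\lambda)+O\bigl(\min(1,L|\lambda|)^{m_0}L^{-k}\bigr).
\]
The spectral density is therefore $O(L^{2H+2}(1+L|\lambda|)^{-k})$ for every $k$.
By Parseval's identity,
$\Var(\bar X^\top\mathsf B\bar X)\lesssim N^{-1}L^{4H+2}$. Expanding $|\wh\nu|^2$
and $f_{\rm al}$ at the origin gives
\[
 \E\,\bar X^\top\mathsf B\bar X=\phi_1\alpha(H)L^{2H}
   +\sum_{i=1}^q\bigl(k_iL^{2H-2i}+k_i'L^{-2i}\bigr)+O(L^{2H-2q-2}),
\]
with bounded coefficients $k_i,k_i'$ that do not depend on $L$. The remainder is
$O(L^{2H}n^{-2})$, because $q\ge1/\eta$.

\emph{Noise.}
Each coordinate of $\mathsf B\bar X$ has $L^4$ norm $O(L^H/N)$. Conditioning on
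$X$ and using the Cauchy--Schwarz inequality,
\[
 \E(\bar X^\top\mathsf Be)^2\lesssim\varsigma_n^2L^{2H}/N,\qquad
 \E\Var(e^\top\mathsf Be\mid X)\lesssim\varsigma_n^4\|\mathsf B\|_F^2
 \lesssim\varsigma_n^4/(NL^2).
\]
Except at $O(nL)$ sites,
$\mathsf B_{xx}=|\Lambda'|^{-1}\|\psi_L\|_2^2\,1\{x\in\Lambda'\}$. Also
$\|\psi_L\|_2^2=L^{-2}\|\psi\|_2^2+O(L^{-k})$ for every $k$. Hence
\[
 \E(e^\top\mathsf Be\mid X)=\Xi L^{-2}+O_p\bigl(\varsigma_n^2/(nL)\bigr),\qquad
 \Xi=\frac{\|\psi\|_2^2}{|\Lambda'|}\sum_{t\in\Lambda'}\E(e_t^2\mid X).
\]
The variable $\Xi$ is the same for all the scales used. Apart from $\Xi L^{-2}$,
the noise terms are $O_p(L^{2H}\varrho_n)$. Under the hypothesis of (b) they are
$o_p(L^{2H}L/n)$.

\emph{Iteration.}
The combination $4Q_{2L}-Q_L$ cancels $\Xi$, so $a_0\xrightarrow{p}H$. Passing
from $Q$ to $Q^a$ multiplies a term $L^{2b}$ by $P_a(4^b)$. This cancels $\Xi$
and the $k_i'$, and multiplies each $k_i$ by $O(|a-H|)$. Uniformly for $a$ near
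$H$ and $L'\in\{L,2L\}$,
\[
 Q^a_{L'}=\phi_1\alpha(H)L'^{\,2H}
  \bigl\{P_a(4^H)+O(|a-H|L^{-2})+O_p(\varrho_n)\bigr\}.
\]
Since $P_H(4^H)>0$, we get $a_{k+1}-H=O_p(|a_k-H|L^{-2}+\varrho_n)$. After $q$
steps the error is $O_p(\varrho_n)$, and (a) follows. All bounds used are uniform
as stated.

\emph{Normal limit.}
Under the hypothesis of (b), only the centered signal terms at the scales $2^kL$
contribute. Multiply them by $(n/L)L^{-2H}$. Any fixed linear combination of them
is a Gaussian quadratic form whose eigenvalues are $O(L/n)$, by the bound on the
spectral density. The rescaled cross-spectral densities converge in $L^2$ by
dominated convergence. The covariances therefore tend to
\[
 8\pi^2\int|\wh\psi(2^k\omega)|^2|\wh\psi(2^{k'}\omega)|^2f(\omega)^2\,\dd\omega .
\]
Lyapunov's theorem gives joint normality. The limiting matrix is nonsingular.
Otherwise $k\mapsto|\wh\psi(2^k\omega)|^2$ would satisfy a nontrivial linear
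recurrence on $\Z$ for each $\omega\ne0$. Since it decays faster than any
exponential as $k\to\infty$, it would vanish. Finally, to first order,
$(\wt\vartheta-\vartheta,\wt H-H)$ is an invertible linear function of the
relative errors of $Q_L^H$ and $Q_{2L}^H$. These are two independent linear forms
in the signal terms, which proves (b).\qed

\subsection{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}

\emph{Step 1: covariance estimates.}
Expand $|x|^{2/H}/m(H)=1+\sum_{j\ge1}c_j\mathrm{He}_{2j}(x)$ and put
$\tau_j=(2j)!\,c_j^2$. One has $(2j)!\,c_j=\prod_{k<j}(2/H-2k)$. So $\tau_1>0$,
and $\tau_j>0$ for all $j\le J$, because $J\ge2$ implies $2<2/H<4$. Also
$\sum_jj\tau_j<\infty$, since the derivative of the function is square integrable
for the Gaussian measure.

For an interval $I=(a,b]$ of scales, $X^I$ has generalized covariance
$K^I(x)=\int_Iw(u)\{\kappa(x/u)-\kappa(0)\}\,\dd u/u$. As $\kappa$ is supported
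in the unit ball,
\begin{equation}\label{eq:Kder}
 |\nabla^kK^I(x)|\lesssim\max(a,|x|)^{2H-k}\quad(k\ge2),\qquad
 \nabla K^I(x)=0\quad(|x|>b).
\end{equation}
Let $U_t^{I,j}$ have $i$th coordinate
\[
 c_j\,\sigma(r)^{2/H-2j}\,{:}\{X^I(x+r)-X^I(x)\}^{2j}{:},\qquad
 x=t+\eps_t,\quad r=h_i+\eps_{t+h_i}-\eps_t,
\]
where the Wick power is taken given the displacements $\eps$. By
Theorem~\ref{thm:wick}, the conditional expectation of $U_t$ given $\eps$ and the
scales in $I$ is $\E(U_t\mid\eps)+\sum_jU_t^{I,j}$. Terms of different orders are
uncorrelated, and the field $\E(U_t\mid\eps)$ has a bounded range of dependence.
For fixed $z\in\R^p$,
\[
 \Gamma_j^I(t):=\Cov(z^\top U_0^{I,j},z^\top U_t^{I,j})
 =\tau_j\sum_{i,i'}z_iz_{i'}\,
  \E\bigl[\{\sigma(r)\sigma(r')\}^{2/H-2j}(C^I)^{2j}\bigr].
\]
Here $r,r'$ belong to $(0,i)$ and $(t,i')$, and $C^I$ is the conditional
covariance of the two increments of $X^I$. Note that $\sigma(r)\asymp1$ and
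$|C^I|\le\sigma(r)\sigma(r')$.

Let $|t|$ exceed a large constant. The displacements entering the two increments
are then independent. With $o=\eps_0+r/2$ and $o'=\eps_t+r'/2$, Taylor's formula
gives
\[
 -C^I=\nabla^2K^I(t)[r,r']+\nabla^3K^I(t)[r,r',o'-o]+O(|t|^{-\gamma-2}).
\]
The first two terms are $O(|t|^{-\gamma})$ and $O(|t|^{-\gamma-1})$. For each
fixed $j$, uniformly in $I$, we deduce
\begin{align}
 \Gamma_j^I(t)&=\tau_j\bigl\langle T_j(z),\{\nabla^2K^I(t)\}^{\otimes2j}T_j(z)
   \bigr\rangle+O(|t|^{-2j\gamma-1}),\label{eq:G1}\\
 \Gamma_j^I(t)&=O(|t|^{-2j\gamma-2})\qquad\text{if }T_j(z)=0,\label{eq:G2}\\
 \textstyle\sum_{k>j}|\Gamma_k^I(t)|&=O(|t|^{-2(j+1)\gamma}).\label{eq:G3}
\end{align}
To obtain \eqref{eq:G2}, expand $(C^I)^{2j}$ up to an error
$O(|t|^{-2j\gamma-2})$. Each retained term contains at most one of $o,o'$. It
thus depends on at least one of the two increments only through $r^{\otimes2j}$
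or $r'^{\otimes2j}$. Averaging over that increment produces the factor
$T_j(z)=0$.

\emph{Step 2: the short-memory part.}
Let $z\in E_J$. By \eqref{eq:G2}, \eqref{eq:G3} and $2(J+1)\gamma>2$, there is
$c>0$ with $\sum_j|\Gamma_j^I(t)|\lesssim(1+|t|)^{-2-c}$, uniformly in $I$. So
$V_0^\top U_t$ has summable covariances. Let $\Sigma_0$ be their sum.

Put $u_n=\log n$. Let $\wt Z_B$ be the conditional expectation of $Z_B$ given
$\eps$ and the scales $u\le u_n$. By \eqref{eq:Kder},
$|C^{(0,\infty)}-C^{(0,u_n]}|\lesssim u_n^{-\gamma}$ for all $t$. Conditional
expectation is an orthogonal projection and $\sum j\tau_j<\infty$, so
\begin{equation}\label{eq:Zapprox}
 \E|Z_B-\wt Z_B|^2\lesssim\sum_t\min\{u_n^{-\gamma},(1+|t|)^{-2-c}\}
 \lesssim(\log n)^{-c'}
\end{equation}
for some $c'>0$.

The summands of $\wt Z_B$ form a stationary field with bounded moments of every
order and range of dependence $O(u_n)$. A joint cumulant of $k$ summands vanishes
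unless their sites are within $O(u_n)$ of one another. For the normalized sum
over a square of side $s\ge\ell$, the $k$th cumulant is therefore
$O(u_n^{2k-2}s^{2-k})$, which tends to zero for $k\ge3$. Hence
$\zeta_n=M^{-1}\sum_B\wt Z_B\Rightarrow\mathcal N(0,\Sigma_0)$, and
\eqref{eq:Zapprox} gives (i). The $\wt Z_B$ have bounded fourth moments and are
independent for blocks that do not touch. Chebyshev's inequality and
\eqref{eq:Zapprox} give $C_{ZZ}\xrightarrow{p}\Sigma_0$.

To see that $\Sigma_0$ is positive definite, project $z^\top S_B$ onto the second
Wiener chaos of $X$. The projection has variance
\[
 2\iint\ell^{-2}\Bigl|\sum_{t\in B}e^{\mathrm i(\omega+\omega')\cdot t}\Bigr|^2
 |k_z(\omega,\omega')|^2f(\omega)f(\omega')\,\dd\omega\,\dd\omega',
\]
where
\[
 k_z(\omega,\omega')=c_1\sum_iz_i\,\E\bigl[\sigma(r_i)^{2/H-2}
 e^{\mathrm i(\omega+\omega')\cdot\eps_0}
 (e^{\mathrm i\omega\cdot r_i}-1)(e^{\mathrm i\omega'\cdot r_i}-1)\bigr].
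\]
By Fatou's lemma the lower limit of this variance is at least
$8\pi^2\int|k_z(\omega,-\omega)|^2f^2$. The function $k_z(\omega,-\omega)$ is the
Fourier transform of a signed measure carried by the balls of radius $2\delta$
around $0$ and the $\pm h_i$. These balls are disjoint, since $R>4\delta$. The
ball around $h_i$ has mass $-c_1z_i\E\sigma(r_i)^{2/H-2}$. The integral is thus
positive for $z\ne0$.

\emph{Step 3: the long-memory part.}
Let $1\le j\le J$, so that $H\ge1/2$, and let $z$ lie in the span of $V_j$. Then
$T_k(z)=0$ for $k<j$, and $|T_j(z)|\asymp|z|$. Let $F_{B,j}^I$ be the orthogonal
projection of $F_{B,j}=b_j^{-1}V_j^\top S_B$ onto the $2j$th Wiener chaos
generated by the scales in $I$. It is obtained by replacing $U_t-\E U_t$ with
$\E(U_t^{I,j}\mid W)$. In the direction $z$, these summands have covariance
$\Gamma_j^I(t)$ for large $|t|$, and bounded covariance otherwise. Put
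$\wt F_{B,j}=F_{B,j}^{(u_n,\infty)}$. By \eqref{eq:Kder},
$\Gamma_j^{(u_n,\infty)}(t)=\Gamma_j^{(0,\infty)}(t)$ for $|t|>2u_n$ and large
$n$. Thus \eqref{eq:G1}--\eqref{eq:G3} give $\E|F_{B,j}|^2\lesssim1$ and
\begin{equation}\label{eq:Fapprox}
 \E|F_{B,j}-\wt F_{B,j}|^2\lesssim b_j^{-2}\Bigl(1
  +\sum_{1\le|t|\le2\ell}|t|^{-2(j+1)\gamma}
  +\sum_{1\le|t|\le2u_n}|t|^{-2j\gamma}\Bigr)
 \lesssim\frac{\log\log n}{\log n}.
\end{equation}

We next bound the variance from below. Let $e_t$ be a unit vector orthogonal to
$t$. Since $K(x)=-\frac A2|x|^{2H}$ and $H\ge1/2$, we have
$-\nabla^2K(t)\succeq AH|t|^{-\gamma}e_te_t^\top$. For $I=(0,\infty)$ the leading
term of \eqref{eq:G1} is therefore at least a positive constant times
\[
 |t|^{-2j\gamma}\,\langle T_j(z),e_t^{\otimes2j}\rangle^2 .
\]
A nonzero symmetric tensor defines a nonzero homogeneous polynomial. So the
average of the squared factor over each large dyadic annulus is
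$\gtrsim|z|^2$. In the variance of a block sum, lag $t$ has weight
$(1-|t_1|/\ell)_+(1-|t_2|/\ell)_+$. This weight is nonnegative, and is at least
$1/4$ for $|t|\le\ell/2$. The remainders in \eqref{eq:G1} sum to $o(b_j^2)$.
Together with \eqref{eq:Fapprox}, this shows that the eigenvalues of
$\Cov(\wt F_{B,j})$ stay away from $0$ and $\infty$. Different chaoses are
orthogonal, so the same holds for $\wt F_B=(\wt F_{B,j})_j$.

Now fix $k\ge1$ and let $I=(u_n,k\ell]$. By \eqref{eq:Kder} and the mean value
theorem,
\[
 \E|\wt F_{B,j}-F_{B,j}^I|^2\lesssim b_j^{-2}\Bigl(1+(k\ell)^{-\gamma}
   \sum_{1\le|t|\le2\ell}|t|^{-(2j-1)\gamma}\Bigr)\lesssim k^{-\gamma}+o(1).
\]
The vectors $(F^I_{B,j})_j$ are centered, have bounded fourth moments by
Theorem~\ref{thm:wick}, and are independent for blocks more than $(k+1)\ell$
apart. Apply Chebyshev's inequality to their first and second sample moments.
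Letting $n\to\infty$ and then $k\to\infty$, we get $\bar F=o_p(1)$ and
$C_{FF}-\Cov(\wt F_B)=o_p(1)$. This proves (iii).

\emph{Step 4: the cross term.}
The family $(\wt Z_B)$ depends only on $\eps$ and the scales up to $u_n$. The
family $(\wt F_B)$ depends only on the scales above $u_n$. The two are
independent, so
\[
 \E\Bigl\|M^{-2}\sum_B\wt Z_B\wt F_B^\top\Bigr\|_F^2
 =M^{-4}\sum_{B,B'}\E(\wt Z_B^\top\wt Z_{B'})\,\E(\wt F_B^\top\wt F_{B'})
 \lesssim M^{-2},
\]
because only equal or touching blocks contribute. By \eqref{eq:Zapprox} and
\eqref{eq:Fapprox}, removing the tildes changes the average by a negative power
of $\log n$ in $L^1$, which is $o(1/M)$. Finally
$\bar Z\bar F^\top=o_p(1/M)$. This completes (ii).\qed

\subsection{Proof of Theorem~\ref{thm:Matern}}\label{app:Matern}

The following bound is used here and in the next proof.

\begin{lemma}\label{lem:HS}
Let $\mathcal V$ be a finite-dimensional space of functions in $L^2(\mathsf m)$,
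with orthogonal projection $\Pi$. Suppose $|\varphi(x)|^2\le k(x)\|\varphi\|^2$
for all $\varphi\in\mathcal V$ and all $x$. Then multiplication by a function $a$
satisfies $\|\Pi a\Pi\|_F^2\le\int a^2k\,\dd\mathsf m$.
\end{lemma}

\begin{proof}
For an orthonormal basis $(\varphi_i)$ of $\mathcal V$, the hypothesis gives
$\sum_i|\varphi_i(x)|^2\le k(x)$. Also
$\|\Pi a\Pi\|_F^2\le\sum_i\|a\varphi_i\|^2$.
\end{proof}

For $\mu$ finitely supported in $\cD$, put
$\|\mu\|_*^2=\int|\wh\mu|^2(1+|\omega|)^{-2-2H}\dd\omega$. Let $\chi$ be a smooth
compactly supported function equal to one on $\cD$. For smooth $\varphi$, the
Cauchy--Schwarz inequality in the frequency domain gives
\begin{equation}\label{eq:dual}
 |\mu(\varphi)|\lesssim\|\mu\|_*\,\|\chi\varphi\|_{W^{1+H,2}} .
\end{equation}
If $\mu$ has total mass zero, take $\varphi=e^{\mathrm i\omega\cdot x}-1$ to get
$|\wh\mu(\omega)|\lesssim\min(1,|\omega|)(1+|\omega|)^{1+H}\|\mu\|_*$. Since
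$H<1$, it follows that
\[
 \int|\wh\mu|^2f\asymp\|\mu\|_*^2\asymp\int|\wh\mu|^2g,\qquad
 f(\omega)|\wh\mu(\omega)|^2\lesssim(1+|\omega|^{-2H})\int|\wh\mu|^2f .
\]
Apply Lemma~\ref{lem:HS} to the functions $\wh\mu f^{1/2}$, with $a=g/f-1$. This
$a$ is bounded near the origin and square integrable at infinity. By
Theorem~\ref{thm:gauss}(a), the increments on $\cD$ have equivalent laws under
$f$ and $g$.

Let $\mathcal L$ be the corresponding density, viewed as an integrable function
of $W$. It does not depend on $n$ or on the displacements. Terms that are
$o_p(1)$ under $f$ therefore remain so under $g$. By \eqref{eq:expansion}, it is
enough to show that $\zeta_n$ keeps its limit. In FD units, $\zeta_n$ depends only
on $\eps$ and the scales $u\le(\log n)/n$. Let $\mathcal L_n$ be the conditional
expectation of $\mathcal L$ given the larger scales. Then $\mathcal L_n$ is
independent of $\zeta_n$, and $\mathcal L_n\to\mathcal L$ in $L^1$ by martingale
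convergence. Thus
$\E\{\mathcal L\,\varphi(\zeta_n)\}=\E\varphi(\zeta_n)+o(1)$ for every bounded
continuous $\varphi$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $1\le L\le n/2$ and $\lambda=L/n$, and let $\Delta>0$ satisfy
$\Delta\log n\to0$. Define $\phi'$ through
\[
 w'(u)=w(u)(u/\lambda)^{2\Delta}.
\]
Then $\phi_2'=H+\Delta$ and
$\log(\phi_1'/\phi_1)=2\Delta\log(1/\lambda)+O(\Delta)$. For large $n$,
$\lfloor\phi_2'\rfloor=\lfloor H\rfloor$. Let $w''$ equal $w$ for $u\le\lambda$
and $w'$ for $u>\lambda$. Build $X,X',X''$ from $w,w',w''$ and the same $W$, and
let $Y,Y',Y''$ be the corresponding data.

\emph{Step 1: coarse scales.}
The part of $X$ with $u\le1$ is stationary, and its spectral density is
$\asymp(1+|\omega|)^{-2-2H}$ because $\wh\kappa\ge0$ and $\wh\kappa(0)>0$. So
$\Var\mu(X)\gtrsim\|\mu\|_*^2$ for every $\mu$ finitely supported in $\cD$. By
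\eqref{eq:dual},
\[
 \frac{w(u)\,\mu(\rho_{y,u})^2}{\Var\mu(X)}\lesssim
 \begin{cases}
  u^{-2}\,1\{|y|\lesssim1\},&u\le1,\\
  u^{2H-2\lfloor H\rfloor-4}\,1\{|y|\lesssim u\},&u>1.
 \end{cases}
\]
Condition on the sites. The relative covariance of $Y''$ with respect to $Y$ is
$I+\Pi a\Pi$, where $a(u)=\{(u/\lambda)^{2\Delta}-1\}1\{u>\lambda\}\ge0$ and
$\Pi$ projects onto the functions $w(u)^{1/2}\mu(\rho_{y,u})$ with $\mu$ carried
by the sites. Lemma~\ref{lem:HS} gives
\[
 \|\Pi a\Pi\|_F^2\lesssim\int_\lambda^1a^2u^{-2}\frac{\dd u}u
 +\int_1^\infty a^2u^{2H-2\lfloor H\rfloor-2}\frac{\dd u}u
 \lesssim\Delta^2\lambda^{-2}.
\]
The Kullback--Leibler divergence is at most a quarter of the left side. Hence
\begin{equation}\label{eq:TV1}
 \TV(Y,Y'')\lesssim\Delta/\lambda .
\end{equation}

\emph{Step 2: fine scales.}
Distinct sites are at least $1/(2n)$ apart. The scales $u\le1/(2n)$ therefore add
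i.i.d.\ Gaussian variables to the data, independently of the displacements and of
the other scales. After multiplication by $n^H$, their variance is a constant
$s_0^2>0$ for $Y''$. For $Y'$ it is $s_0^2(1+\theta)^2$, with
$|\theta|\lesssim\Delta(1+\log L)$.

Let $X''_{\rm s},X'_{\rm s}$ be the parts with $u>1/(2n)$. For $|z|\le1$ put
$x_t(z)=\{t+(z,\eps_{t,2})\}/n$ and
\[
 g_t(z)=n^HX''_{\rm s}(x_t(z)),\qquad
 e_t(z)=n^H(X'_{\rm s}-X''_{\rm s})(x_t(z)).
\]
Condition on these two fields and on the second coordinates $\eps_{t,2}$. The
observations are then independent, and $n^HY''_t$ and $n^HY'_t$ have the laws of
\[
 g_t(\eps_{t,1})+\xi\qquad\text{and}\qquad
 g_t(\eps_{t,1})+e_t(\eps_{t,1})+(1+\theta)\xi,\qquad\xi\sim\mathcal N(0,s_0^2).
\]
Let $\mathsf h_t$ be their Hellinger distance, and put
$\pi_t=\|e_t\|_{C^1}+|\theta|$. The $k$th derivative of $e_t$ is Gaussian, with
variance at most a constant times
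\[
 \Delta^2\int_{1/2}^Lu^{2H-2k}\log^2(L/u)\,\frac{\dd u}u\lesssim\Delta^2L^{2H}.
\]
By Sobolev's inequality, $\|\pi_t\|_{L^4}\lesssim\Delta L^H$. Let
$a_t=|g_t'(0)|$. We claim that
\begin{equation}\label{eq:hell}
 \mathsf h_t\lesssim\pi_t,\qquad\text{and}\qquad
 \mathsf h_t\lesssim\pi_t/a_t\quad\text{if }\|g_t''\|_\infty\le a_t/2 .
\end{equation}
For the first bound, condition on $\eps_{t,1}$ and compare two normal laws.

For the second, condition on $\xi$ and put $e=e_t+\theta\xi$. It suffices to bound
the conditional distance by a multiple of $\|e\|_{C^1}/a_t$, and we may assume
that this ratio is small. Since $|g_t'|\ge a_t/2$, the map
$\Phi=g_t^{-1}\circ(g_t+e)$ is defined on $[-1/2,1/2]$. We have
$|\Phi(z)-z|\le2\|e\|_\infty/a_t$ and $\Phi'=(g_t'+e')/(g_t'\circ\Phi)$. Thus
$\|\Phi-\mathrm{id}\|_{C^1}\lesssim\|e\|_{C^1}/a_t$. The square root of the
density of $\eps_{t,1}$ is Lipschitz and compactly supported. A change of
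variables then shows that the Hellinger distance between $\eps_{t,1}$ and
$\Phi(\eps_{t,1})$ is $O(\|\Phi-\mathrm{id}\|_{C^1})$. Applying $g_t+\xi$ to both
variables cannot increase this distance. Averaging over $\xi$ proves
\eqref{eq:hell}.

By Theorem~\ref{thm:dist},
\begin{equation}\label{eq:TV2}
 \TV(Y'',Y')\le\E\min\Bigl\{1,\Bigl(\sum_t\mathsf h_t^2\Bigr)^{1/2}\Bigr\}.
\end{equation}

\emph{Step 3: $H\le1$.}
Take $L=1$ and $\Delta=c_0/n$. By \eqref{eq:TV1}, \eqref{eq:TV2} and the first
bound in \eqref{eq:hell}, $\TV(Y,Y')\lesssim c_0$. A small $c_0$ gives the first
assertion.

For $H=1$, fix any $L\ge1$ and take $\Delta=\sqrt L/n$. The variable $g_t'(0)$ is
Gaussian with variance $\gtrsim\log(n/L)$, whereas $\E\|g_t''\|_\infty^2$ is
bounded. By \eqref{eq:hell}, $\mathsf h_t\lesssim\pi_t\iota_t$, where
$0\le\iota_t\le1$ and $\iota_t\to0$ in probability, uniformly in $t$. The
Cauchy--Schwarz inequality gives $\sum_t\E\mathsf h_t^2\to0$. With
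\eqref{eq:TV1}, this yields $\limsup_n\TV(Y,Y')\lesssim L^{-1/2}$. Letting $L$
tend to infinity slowly enough proves the last assertion of the theorem.

\emph{Step 4: $H>1$.}
Take $\lambda=n^{-2/(H+1)}=r_N(H)$ and $\Delta=c_0\lambda$. For $u\le1$, apply
Sobolev's inequality on $O(u^{-2})$ squares of side $u$. For every $b>2$ this gives
\[
 \E\|X^{(u/2,u]}\|_{C^k(\cD)}\lesssim u^{H-k-2/b}.
\]
The scales $u>1$ contribute a smooth field. The same bounds hold for $X''$, and
they hold for $X''-X$ with an extra factor $\Delta\log n$. Take $b$ large and sum
over dyadic $u$. We find that $X\in C^1(\cD)$ and, in probability,
\[
 \|X''_{\rm s}-X\|_{C^1(\cD)}\to0,\qquad n^{-1}\|X''_{\rm s}\|_{C^2(\cD)}\to0 .
\]
By \eqref{eq:dual} and Step~1, the function $x\mapsto3x_1$ belongs to the
reproducing kernel Hilbert space of $X$ on $\cD$. Theorem~\ref{thm:gauss}(b)
shows that $p_0=\Pr(\inf_{\cD}\partial_1X>2)$ is positive. So with probability at
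least $p_0-o(1)$ we have $a_t\ge n^{H-1}$ and $\|g_t''\|_\infty\le a_t/2$ for all
$t$. By \eqref{eq:hell}, the expectation of $\sum_t\mathsf h_t^2$ over this event
is at most a constant times
\[
 N\Delta^2L^{2H}n^{2-2H}=\Delta^2n^4\lambda^{2H}=c_0^2 .
\]
Now \eqref{eq:TV1} and \eqref{eq:TV2} give $\TV(Y,Y')\le1-p_0+O(c_0)+o(1)$. A
small $c_0$ proves the first assertion for $H>1$. The consequence for estimators
follows from the testing bound in Theorem~\ref{thm:dist}.\qed

\end{document}
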